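# On the Number of Weight Functions Needed in Average Derivative Quantile Regression

Claude

*Autonomous unpublished manuscript*

Chaudhuri, Doksum and Samarov (1997) estimate index coefficients by a weighted average of quantile derivatives. They find little loss of efficiency in a linear model with normal covariates, and ask how near the method comes to the semiparametric bounds. We study how far it can be improved by pooling any number of quantile levels and $k$ weight functions, which may be rescaled by functions of the index. In smooth index models where the index is independent of the other $m$ covariate coordinates, the best efficiency, averaged over directions, depends only on $k$ and the density of those coordinates. The same quantity governs the linear model, with no independence assumption on the covariates.

For smooth designs we prove the following. If the coordinates are i.i.d. with an exponential moment and $k=o(m)$, the best efficiency tends to the reciprocal of their standardized Fisher information. This limit equals one only for normal coordinates. If their density is smooth and positive on a compact interval and zero outside it, the best efficiency has exact order $k/m$ for $k\le m$. When dependence is allowed, the worst case has exact order $k/m^2$ for $m\le k\le m^2$. Order $m^2$ weights are needed to approach the bound even for some strongly log-concave designs, and $m(m+1)/2$ always suffice.

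AMS *subject classifications.* Primary 62G20; secondary 62G08.

*Key words and phrases.* Average derivative, index model, semiparametric efficiency, Stein kernel, random tensor.

## 1. Introduction.

Let $\theta_\alpha(x)$ be the conditional $\alpha$th quantile of a response $Y$ given a $d$-vector of covariates $X=x$. For a compactly supported weight function $w$, put

$$\beta(\alpha,w)=E\{w(X)\nabla\theta_\alpha(X)\}.$$

Consider the transformation, projection pursuit and single index models

$$h(Y)=\gamma^TX+\epsilon,\qquad Y=g(\gamma^TX)+\epsilon,\qquad Y=\phi(\gamma^TX,\epsilon),\tag{1.1}$$

with $\epsilon$ independent of $X$. In each of them, every $\beta(\alpha,w)$ is a multiple of $\gamma$. Chaudhuri, Doksum and Samarov (1997), henceforth CDS, constructed $\sqrt n$-consistent estimators of these vectors. This gives a direct estimate of the direction of $\gamma$, with no search over directions and no knowledge of the link.

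Their Example 3.1 shows that, in a linear model with normal covariates, the estimate is almost as precise as that of Koenker and Bassett (1978). Their Remark 1.1 proposes pooling over $\alpha$, and item (iii) of their list of further work asks for a comparison with the efficiency bounds in (1.1). We make this comparison for the best choice of levels, weights and pooling coefficients.

**1.1. Earlier work.** The closest result is that of Newey and Stoker (1993). They found the optimal weight for elliptically symmetric regressors, and showed how estimators with different weights can be combined to approach efficiency more generally. We know of no lower bound, in terms of the dimension, on the number of weights such a combination needs.

Hines, Diaz-Ordaz and Vansteelandt (2023) found the optimal weight for one coordinate of a mean derivative. Lee (2022) extended the distribution theory of average quantile derivatives to density weights and to the whole support of the covariates. A combination of weights can also be viewed as one matrix-valued weight, and an efficient one is then a Stein kernel of the design. The sufficiency of $m(m+1)/2$ weights is thus essentially the existence of symmetric Stein kernels [see Fathi (2019)]. Our sufficiency statements are elementary. The contribution of this paper is the converse bounds.

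**1.2. Independent and dependent covariates.** Let $m$ be the number of coefficients to be estimated. We treat smooth index models in which the index is independent of the other $m=d-1$ coordinates, and the linear model with $m=d$. In both settings the number of weights needed to approach efficiency is of order $m$ for smooth nonnormal i.i.d. coordinates with an exponential moment. It is of order $m^2$ for the worst smooth dependent coordinates. The lower bounds hold even when the weights are chosen with full knowledge of the true distribution.

EXAMPLE 1.1. For i.i.d. coordinates and $k=o(m)$ weights, Theorem 2.2 gives the following limits of the best efficiency as $m\to\infty$.

| Marginal law | Normal | Logistic | Gamma, shape $a>2$ | Exponential | Uniform |
|---|---|---|---|---|---|
| Limit | $1$ | $9/\pi^2$ | $1-2/a$ | $0$ | $0$ |

Each positive limit is already reached by one weight that approximates the constant $1$. For uniform coordinates, the total asymptotic variance is at least a constant times $m/k$ times the bound.

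Section 2 states the results, Section 3 discusses their scope, and Section 4 gives the proofs.

## 2. Estimation and main results.

Call a density $f$ on $R^m$ *regular* if it is positive and $C^\infty$ on an open convex set $\Omega$, vanishes elsewhere, and has finite second moments. Let $U$ have density $f$. For $w\in C_c^\infty(\Omega)$ put $\mathcal Dw=-\nabla(wf)/f$. A *$k$-field* is a function

$$\Psi=\sum_{l=1}^kA_l\,\mathcal Dw_l,\qquad w_l\in C_c^\infty(\Omega),\tag{2.1}$$

where the $A_l$ are arbitrary real $m\times m$ matrices. When $U$ is standardized, with mean zero and covariance $I$, define

$$\rho_k(f)=\sup_\Psi\frac{\{E\langle\Psi(U),U\rangle\}^2}{m\,E|\Psi(U)|^2}\in(0,1],\tag{2.2}$$

the supremum being over nonzero $k$-fields. For other $f$, standardize first. The choice of standardization is immaterial: the class of random vectors $\Psi(U)$ is unchanged by invertible affine maps of $U$ and is closed under multiplication by constant matrices.

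**2.1. Pooled estimators.** For the models (1.1) we assume the following.

*Condition 1.* After an invertible affine change of covariates, $X=(Z,U)$, where $Z$ is the true index and $U\in R^m$ is independent of $Z$. The density $f$ of $U$ is regular and standardized. The variable $Z$ takes values in an open interval $\mathcal Z$, on which its density is positive and $C^\infty$.

*Condition 2.* The response takes values in an open interval $\mathcal Y$, and its conditional density $p(y|z)$ is positive and $C^\infty$ on $\mathcal Y\times\mathcal Z$. The score $S=\partial_z\log p(Y|Z)$ satisfies $0<I_0=ES^2<\infty$, $E(S|Z)=0$, and

$$\partial_zP(Y\le y|Z=z)=E(S1\{Y\le y\}|Z=z).$$

Parametrize the index as $Z+b^TU$, so that the true $b$ is zero. The score for $b$ is $SU$. It is orthogonal to all square integrable functions of $X$ and of $(Y,Z)$, and hence to the scores for the design, the link and the error law. The covariance bound in each model (1.1) is therefore $V_0=I_0^{-1}I$.

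Take finitely many pairs $(\alpha_i,w_i)$ with $w_i\in C_c^\infty(\mathcal Z\times\Omega)$. Let $(\hat\beta_{iZ},\hat\beta_{iU})$ be either CDS estimator of $\beta(\alpha_i,w_i)=(\beta_{iZ},\beta_{iU})$, tuned as in their theorem. Throughout the model $\beta_{iU}=b\beta_{iZ}$. A *pooled estimator* is

$$\hat b=\Big(\sum_i\hat\beta_{iZ}B_i\Big)^{-1}\sum_iB_i\hat\beta_{iU},\tag{2.3}$$

where the $B_i$ are $m\times m$ matrices and $\sum_i\beta_{iZ}B_i$ is invertible. By the delta method, this covers to first order every smooth function of the estimated vectors that returns $b$ whenever $\hat\beta_{iU}=b\hat\beta_{iZ}$ for all $i$.

We say that $\hat b$ has *rank at most $k$* in either of two cases:

- for every $z$, the functions $w_i(z,\cdot)$ span a space of dimension at most $k$;
- the matrices $B_i$ span a space of dimension at most $k$.

Thus $k$ weights used at any number of levels give rank at most $k$, and pooling with scalar coefficients gives rank one.

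If $V$ is the asymptotic covariance of $\sqrt n\,\hat b$, define

$$\mathrm{eff}(\hat b)=m^{-1}\operatorname{tr}(V_0V^{-1}).\tag{2.4}$$

THEOREM 2.1. *(a) Under Conditions 1 and 2, the supremum of $\mathrm{eff}(\hat b)$ over pooled estimators of rank at most $k$ is $\rho_k(f)$.*

*(b) Let $Y=\gamma^TX+\epsilon$, where $X$ has any regular density $f$ on $R^m$, and $\epsilon$ is independent of $X$ with a positive $C^\infty$ density. Fix $\alpha$ and consider*

$$\hat\gamma=\Big(\sum_{l=1}^k\bar w_lB_l\Big)^{-1}\sum_{l=1}^kB_l\hat\beta(\alpha,w_l),$$

*where $\bar w_l$ is the sample mean of $w_l(X)$ and $\sum_lB_lEw_l$ is invertible. Take $V_0$ in (2.4) to be the Koenker–Bassett covariance. Then the supremum of $\mathrm{eff}(\hat\gamma)$ is $\rho_k(f)$.*

REMARK 2.1. Criterion (2.4) is the arithmetic mean of the eigenvalues of $V_0V^{-1}$. Our upper bounds therefore also hold for their geometric mean, their harmonic mean and their minimum. In particular, $m^{-1}\operatorname{tr}(V_0^{-1}V)\ge1/\rho_k(f)$. Statements of sharpness refer to (2.4).

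**2.2. The efficiency of $k$ weights.** Let $f_1$ be a standardized regular density on $R$, and let $f_m$ be its $m$-fold product. Put $J=\int(f_1')^2/f_1$, with $J=\infty$ if $f_1$ is not absolutely continuous on the whole line. Recall that $J\ge1$, with equality only for the normal density.

THEOREM 2.2. *Suppose that $\int e^{c|u|}f_1(u)\,du<\infty$ for some $c>0$.*

*(a) If $m\to\infty$ and $1\le k=o(m)$, then $\rho_k(f_m)\to1/J$. On the other hand, $\rho_m(f_m)=1$ for every $m$.*

*(b) Suppose that the support of $f_1$ is a compact interval on which $f_1$ is positive and $C^\infty$, endpoints included. Then, with $C$ depending only on $f_1$,*

$$\frac km\le\rho_k(f_m)\le C\,\frac km,\qquad1\le k\le m.$$

THEOREM 2.3. *There are absolute constants $c,C>0$ for which the following hold for every $m$.*

*(a) Every regular density $f$ on $R^m$ satisfies $\rho_k(f)\ge k/(2m^2)$ for $m\le k\le m^2$, and $\rho_k(f)=1$ for $k\ge m(m+1)/2$.*

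*(b) There is a finite mixture $f$ of spherical normal densities on $R^m$ such that $\rho_k(f)\le Ck/m^2$ for all $k\ge m$.*

*(c) There is a regular density $f=e^{-\varphi}$ on a convex set $\Omega\subset R^m$, with $\frac12I\le\nabla^2\varphi\le\frac32I$ on $\Omega$, such that $\rho_k(f)\le1-c$ for all $1\le k\le cm^2$.*

## 3. Discussion.

*Efficiency considerations.* The theorems concern asymptotic covariances, so $n\to\infty$ before $m$ grows. The losses are not caused by smoothing error, and they persist for any smoother or data-based choice of weights that leaves the influence function unchanged.

They are also not caused by a lack of information in the model, as Theorem 2.3(a) shows. They are limitations of weighted averaging with few weights. They do not apply to general one-step improvements, which CDS mention as a use for their estimator. For the designs of Theorem 2.2(b), the room for such improvement grows linearly with $m$ when $k$ is fixed.

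*The methods.* After a Laplace transform, a $k$-field becomes $\sum_lW_l(\zeta)A_l\zeta$. We have no control of the separate terms, which may be huge and nearly cancel. Each proof therefore uses only algebraic information.

For Theorem 2.2(a), we run a Brownian motion on a complex variety of codimension at most $k$. Klartag (2018) used martingales confined to complex-analytic sets to compare such sets with Gaussian space. For Theorem 2.2(b), we bound the total sensitivity of a moving subspace by its degree, in the spirit of Kane's (2011) bound for polynomial threshold functions. For Theorem 2.3, we build the design from a random tensor that no $k$ matrices can account for.

*Further work.* We do not treat index models in which $U$ depends on $Z$. We also do not know whether the order $k/m^2$ is attained by log-concave designs. Theorem 2.3(c) gives only a fixed loss for that class.

## 4. Proofs.

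We begin with five lemmas. Write $\mathbf e_j$ for the coordinate vectors and $\|\cdot\|$ for the $L^2$ norm under the design, or for the Euclidean norm of a tensor. Constants may change from line to line. Put $\langle A,Dv\rangle=\sum_{i,j}A_{ij}\partial_jv_i$. For smooth $v$, integration by parts in (2.1) gives

$$E\langle\Psi,v\rangle=\sum_lE\{w_l\langle A_l,Dv\rangle\},\qquad E\Psi=0,\qquad E\Psi U^T=\sum_lA_lEw_l.\tag{4.1}$$

LEMMA 4.1. *For regular $f$ we have $\rho_{rm}(f)\ge r/m$ for $1\le r\le m$, and $\rho_{m(m+1)/2}(f)=1$. For product densities, $\rho_k(f_m)\ge k/m$ for $k\le m$.*

*Proof.* Standardize $f$, and let $\mathcal A$ be a $k$-dimensional space of matrices. The $k$-fields with all $A_l\in\mathcal A$ form a linear space. Its orthogonal complement in $L^2(f;R^m)$ consists of the $v$ such that $\langle A,Dv\rangle=0$ on $\Omega$, in the sense of distributions, for all $A\in\mathcal A$.

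If $\mathcal A$ consists of the matrices vanishing outside the first $r$ rows, then $v_1,\dots,v_r$ are constant. Hence $(U_1,\dots,U_r,0,\dots,0)$ is orthogonal to every such $v$ and is a limit of $rm$-fields. Its ratio in (2.2) is $r/m$.

If $\mathcal A$ consists of the symmetric matrices, then $\partial_iv_j+\partial_jv_i=0$. This forces all second derivatives to vanish, so $v(u)=a+Bu$ with $B$ antisymmetric. Thus $E\langle U,v(U)\rangle=0$, and $U$ is a limit of fields.

For a product density, let $\mathcal A$ be spanned by $\mathbf e_j\mathbf e_j^T$, $j\le k$. Then $v_j$ does not depend on $u_j$, so $EU_jv_j=0$ for $j\le k$. Conclude as in the first case. ∎

LEMMA 4.2. *Let $W_1,\dots,W_k$ be polynomials on $\mathbb C^m$ that vanish at zero, and let $R_1,\dots,R_m$ belong to the ideal they generate. Let $N$ have independent standard complex normal coordinates. For every integer $q\ge1$,*

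$$\Big|\sum_j\partial_j^qR_j(0)\Big|^2\le C_q\sqrt{km}\,\sum_jE|R_j(N)|^2,$$

*where $C_q$ depends only on $q$.*

*Proof.* *Step 1: a diffusion on a fiber.* Let $\kappa\le k$ be the maximal rank of the differential of $W=(W_1,\dots,W_k)$. We may assume $\kappa\ge1$. Let $O$ be the open set where this rank is attained.

The Zariski closure of $W(O^c)$ has dimension less than $\kappa$ [Hartshorne (1977), Proposition III.10.6]. Its preimage is therefore a proper algebraic subset of $\mathbb C^m$. So there are points $z$ arbitrarily near zero for which the closed fiber $F=\{W=W(z)\}$ lies in $O$. Fix one with $|z|\le1$.

On $O$, the orthogonal projection $\Pi$ onto $\ker dW$ is smooth. Let $N_t$ be complex Brownian motion with $E|N_{t,j}|^2=t$, and solve

$$d\Xi_t=\Pi(\Xi_t)\,dN_t,\qquad\Xi_0=z.$$

Itô's formula has no second order term for holomorphic functions of $\Xi$. Hence $W(\Xi_t)$ is constant. Since $\Pi$ is bounded and $F\subset O$ is closed, the solution exists for all time, stays in $F$, and has all moments.

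*Step 2: comparison with the normal law.* For a polynomial $R$, define the Hermitian form

$$\Delta_t(R)=E|R(z+N_t)|^2-E|R(\Xi_t)|^2.$$

With $R'$ the row vector of derivatives, the Itô isometry gives

$$\Delta_t(R)=\int_0^t\Big\{\sum_j\Delta_s(\partial_jR)+E|R'(\Xi_s)\Pi^\perp(\Xi_s)|^2\Big\}\,ds.\tag{4.2}$$

Induction on the degree shows that $\Delta_t\ge0$. In particular, the moments of each coordinate of $\Xi_t$, $t\le1$, are bounded independently of $k$ and $m$.

Put $d_q(t)=\sum_j\Delta_t(\zeta_j^q)$, so that $d_0=0$. Since $\sum_j(\Pi^\perp_{jj})^2\le k$, (4.2) and the Cauchy–Schwarz inequality give, for $t\le1$,

$$d_q(t)=q^2\int_0^t\Big\{d_{q-1}(s)+E\sum_j\Pi^\perp_{jj}|\Xi_{s,j}|^{2q-2}\Big\}ds\le q^2\int_0^td_{q-1}(s)\,ds+C_q\sqrt{km}.$$

Therefore $d_q(1)\le C_q\sqrt{km}$.

*Step 3.* Write $R_j=\sum_lW_lH_{lj}$ and put $R_j^z=\sum_l\{W_l-W_l(z)\}H_{lj}$. Then $R_j^z(\Xi_1)=0$. The Cauchy–Schwarz inequality for the nonnegative form $\Delta_1$ yields

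$$\Big|\sum_jE\,R_j^z(z+N_1)\overline{(z+N_1)_j^{\,q}}\Big|^2\le d_q(1)\sum_jE|R_j^z(z+N_1)|^2.$$

Let $z\to0$ and use $E\,R(N)\overline{N_j^q}=\partial_j^qR(0)$. ∎

For a function $\Phi$ of real variables, define

$$\mathcal E_j\Phi(\eta)=\frac1\pi\int_R\frac{|\Phi(\eta+s\mathbf e_j)-\Phi(\eta)|^2}{s^2}\,ds.$$

In one variable we omit the subscript.

LEMMA 4.3. *Let $K\subset\{1,\dots,m\}$, and regard $R^K$ as a subspace of $R^m$. Let $H_0\subset\mathbb C^m$ be a subspace of dimension at most $k$. Suppose that $\Phi:R^K\to\mathbb C^m$ is $C^1$ and that, everywhere,*

$$\Phi(\eta)\in H(\eta):=H_0+\operatorname{span}_{\mathbb C}\{A_1\eta,\dots,A_k\eta\}.$$

*If $\eta$ has independent standard Cauchy coordinates, then*

$$\sum_{j\in K}E|\partial_j\Phi_j|\le\Big(2k\sum_{j\in K}E|\partial_j\Phi|^2\Big)^{1/2}+\Big(k\sum_{j\in K}E\mathcal E_j\Phi\Big)^{1/2}.$$

*Proof.* Let $P(\eta)$ be the orthogonal projection onto $H(\eta)$. Since $\sum_j|P\mathbf e_j|^2\le2k$,

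$$\sum_j|\partial_j\Phi_j|\le\Big(2k\sum_j|\partial_j\Phi|^2\Big)^{1/2}+\sum_j|P^\perp\partial_j\Phi|.$$

By the Cauchy–Schwarz inequality, it suffices to find functions $\delta_j\ge0$ such that

$$|P^\perp\partial_j\Phi|^2\le\delta_j\,\mathcal E_j\Phi\quad\text{a.s.},\qquad\sum_jE\delta_j\le k.\tag{4.3}$$

Let $p(\eta)$ be the exterior product of a basis of $H_0$ and a maximal collection of the vectors $A_l\eta$ for which this product is not identically zero. Then $p$ is a homogeneous vector polynomial of degree $\kappa\le k$, and $\Phi\wedge p=0$. Wherever $p\ne0$, we have $|v\wedge p|=|P^\perp v|\,|p|$ for all $v$.

*Step 1: one coordinate.* Regard everything as a function of $s=\eta_j$, with the other coordinates fixed so that $p\not\equiv0$. Write $p=p_1p_0$, where $p_1$ is a scalar polynomial with only real zeros and $p_0$ has no real zero. Let $n$ be the degree of $p_0$. On the real line $|p_0|=|Q|$, for a scalar polynomial $Q$ with zeros $a_1,\dots,a_n$ in the lower half-plane. Define

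$$\delta_j(s)=\sum_i\frac{|\operatorname{Im}a_i|}{|s-a_i|^2}.$$

Fix $s_0$ with $p(s_0)\ne0$, and put

$$R(s)=\frac{\Phi(s_0)\wedge p_0(s)}{(s-s_0)Q(s)}=\frac{\{\Phi(s_0)-\Phi(s)\}\wedge p_0(s)}{(s-s_0)Q(s)}.$$

The second expression shows that $\int|R|^2\le\pi\mathcal E_j\Phi(s_0)$ and $|R(s_0)|=|P^\perp\partial_j\Phi(s_0)|$. The first shows that each component of $R$ is a polynomial of degree less than $n$ divided by $Q$.

This space of rational functions has the Takenaka–Malmquist orthonormal basis in $L^2(R)$,

$$\phi_i(s)=\frac{(|\operatorname{Im}a_i|/\pi)^{1/2}}{s-a_i}\prod_{l<i}\frac{s-\bar a_l}{s-a_l},\qquad1\le i\le n.$$

Hence $|R(s_0)|^2\le\sum_i|\phi_i(s_0)|^2\int|R|^2$. This is the first inequality in (4.3).

*Step 2: summing over coordinates.* For positive $t=(t_j)_{j\in K}$, put $\Lambda(t)=E\log|p((t_j\eta_j)_j)|$. The logarithm is integrable: substitute $\eta_j=\tan(\vartheta_j/2)$ and use the integrability of the log modulus of a nonzero trigonometric polynomial. Differentiating the Cauchy densities in their scale parameters shows that $\Lambda$ is $C^1$. By homogeneity,

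$$\sum_j\partial_j\Lambda(1,\dots,1)=\kappa.$$

For a standard Cauchy variable $\eta_j$ and $a\in\mathbb C$,

$$E\log|t\eta_j-a|=\tfrac12\log\{(\operatorname{Re}a)^2+(t+|\operatorname{Im}a|)^2\}.$$

This is increasing in $t$. For nonreal $a$, its derivative at $t=1$ equals $E\{|\operatorname{Im}a|/|\eta_j-a|^2\}$, by the convolution rule for Cauchy densities. Sum over the zeros of $p_1Q$, and apply Fatou's lemma to the right difference quotients when integrating the other coordinates. We obtain $\partial_j\Lambda(1,\dots,1)\ge E\delta_j$, which completes (4.3). ∎

We now introduce the transform used for product designs. For complex $g\in L^2(f_1)$, put

$$L(\zeta)=Ee^{\zeta U_1},\qquad\mathcal Tg(\zeta)=E\{g(U_1)e^{\zeta U_1}\}/L(\zeta).$$

Under the exponential moment assumption, the numerator and denominator are holomorphic in a fixed strip around the imaginary axis. We have $\mathcal T1=1$, $\mathcal Tg(0)=Eg$ and $(\mathcal Tg)'(0)=E(gU_1)$. Applying $\mathcal T$ in every coordinate of a $k$-field, and integrating by parts, gives

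$$\Phi(\zeta):=\mathcal T^{\otimes m}\Psi(\zeta)=\sum_{l=1}^kW_l(\zeta)A_l\zeta,\qquad W_l=\mathcal T^{\otimes m}w_l.\tag{4.4}$$

LEMMA 4.4. *Let $f_1$ be as in Theorem 2.2(b), and let $\eta$ be standard Cauchy. There are $a>0$, $0<\lambda<1$, $C<\infty$, and a mixture of probability measures $\mu=(1-\lambda)\mu_0+\lambda\mu_1$ on $\{L\ne0\}$, where $\mu_1$ is the law of $-a+i\eta$, such that the following hold. For $g\in L^2(f_1)$ and $G(\eta)=\mathcal Tg(-a+i\eta)$,*

*(i) $\int\mathcal Tg\,d\mu=Eg$;*

*(ii) $\int|\mathcal Tg|^2d\mu\le\frac12\|g\|^2$ if $Eg=0$;*

*(iii) $E(|G'|^2+\mathcal EG)\le C\|g\|^2$;*

*(iv) $|E(gU_1)|\le CE|G'|$.*

*Proof.* Translation of the variable does not affect $\mathcal T$. So take the support to be $[0,\ell]$, with mean $\bar x$, and read $U_1$ in (iv) as $x-\bar x$. Uniformly as $\operatorname{Re}\zeta\to-\infty$,

$$-\zeta L(\zeta)=f_1(0)-f_1(\ell)e^{\zeta\ell}+\int_0^\ell f_1'(x)e^{\zeta x}dx\longrightarrow f_1(0)>0.$$

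Choose $a\ge2$ such that $|\zeta L(\zeta)|\ge f_1(0)/2$ for $\operatorname{Re}\zeta\le1-a$. By Plancherel's theorem, $h(\zeta)=\mathcal Tg(\zeta)/\zeta$ has $L^2$ norm at most $C\|g\|$ on every vertical line in this half-plane. Cauchy's formula on unit circles gives the same bound for $h'$ on $\operatorname{Re}\zeta=-a$. On that line $|\zeta|^2\le a^2(1+\eta^2)$, so

$$E|G|^2+E|G'|^2\le C\|g\|^2.\tag{4.5}$$

The part of $E\mathcal EG$ with $|s|\le1$ is at most $CE|G'|^2$. The part with $|s|>1$ is at most $CE|G|^2$, because convolution with $s^{-2}1\{|s|>1\}$ increases the Cauchy density by at most a constant factor. This proves (iii).

The function $\mathcal Tg(\zeta)/(1-a-\zeta)$ belongs to the Hardy space $H^2$ of $\operatorname{Re}\zeta<-a$. Cauchy's formula for it gives

$$\int\mathcal Tg\,d\mu_1=\mathcal Tg(-a-1).\tag{4.6}$$

Let $D_r$ be the open $r$-neighborhood of the segment $[-a-1,0]$, and let $\nu_z$ be its harmonic measure seen from $z$. For small $r$, $L$ has no zero on $\bar D_r$. If $Eg=0$, then $|\mathcal Tg(\zeta)|\le C|\zeta|\,\|g\|$ there, with $C$ independent of $r$. Since $\operatorname{Re}\zeta^2$ is harmonic,

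$$\int|\zeta|^2d\nu_0=2\int(\operatorname{Im}\zeta)^2d\nu_0\le2r^2.$$

Fix $r$ so that $\int|\mathcal Tg|^2d\nu_0\le\frac14\|g\|^2$ whenever $Eg=0$. By Harnack's inequality, $\nu_0\ge\lambda\nu_{-a-1}$ for all small $\lambda$. Put

$$\mu=\nu_0-\lambda\nu_{-a-1}+\lambda\mu_1.$$

Then (i) follows from (4.6), and (ii) follows from (4.5) if $\lambda$ is small enough.

For (iv), extend $(x-\bar x)e^{ax}$ from $[0,\ell]$ to a function in $C_c^\infty(R)$. Fourier inversion gives a Schwartz function $\chi$ such that

$$x-\bar x=\int e^{(-a+i\eta)x}\chi(\eta)\,d\eta,\qquad0\le x\le\ell.$$

Hence $E\{g\,(x-\bar x)\}=\int G(\eta)L(-a+i\eta)\chi(\eta)\,d\eta$. Taking $g=1$ shows that $L\chi$ has integral zero, so it has a rapidly decreasing primitive. Since $G$ grows at most linearly, integration by parts proves (iv). ∎

The last lemma is used for dependent designs. We identify a tensor in $(R^s)^{\otimes4}$ with a four-linear form.

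LEMMA 4.5. *There are absolute constants $s_0$ and $C$ such that, for every $s\ge s_0$, some $T\in(R^s)^{\otimes4}$ has the following properties.*

*(i) The slices $T(\mathbf e_i,\cdot,\cdot,\cdot)$, $1\le i\le s$, are orthonormal.*

*(ii) $|T(x_0,x_1,x_2,x_3)|\le(C/s)\prod_r|x_r|$.*

*(iii) Let $f$ be any regular density on $R^m$, and let $x^{(0)},\dots,x^{(3)}$ be disjoint blocks of $s$ coordinates. For a tensor $R$, let $v_R(x)$ equal $R(\cdot,x^{(1)},x^{(2)},x^{(3)})$ in block $0$ and zero elsewhere. For every $k$ and every $k$-field $\Psi$, there is a tensor $T'$ such that*

$$\|T'\|^2\le Ck/s,\qquad\|T-T'\|^2\le s,\qquad E\langle\Psi,v_{T-T'}\rangle=0.$$

*Proof.* Let $\mathcal V_k$ be the set of tensors with entries

$$\sum_{l=1}^k\{A_{l1}(i_0,i_1)B_{l1}(i_2,i_3)+A_{l2}(i_0,i_2)B_{l2}(i_1,i_3)+A_{l3}(i_0,i_3)B_{l3}(i_1,i_2)\},\tag{4.7}$$

where all the $s\times s$ matrices are arbitrary. It is the image of a quadratic map in $D=6ks^2$ variables.

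By Warren's (1968) bound, in the form given by Goldberg and Jerrum (1995), $n\ge D$ quadratic polynomials in $D$ variables have at most $(Cn/D)^D$ sign patterns. The half-spaces $\{G:\langle G,R\rangle>0\}$, $R\in\mathcal V_k$, therefore have VC dimension at most $CD$. Their indicators consequently have $L^2$ covering numbers at most $(2/\varepsilon)^{CD}$ under any probability measure [Vershynin (2018), Theorem 8.3.18].

Let $G$ have independent standard normal entries. Under its law, the squared distance between two such indicators is the angle between the two tensors divided by $\pi$. So the unit tensors in $\mathcal V_k$ have Euclidean covering numbers at most $(C/\varepsilon)^{CD}$. By Dudley's entropy integral, the expected supremum of $\langle G,R\rangle$ over them is at most $C\sqrt D$. Gaussian concentration and a union bound over $k$ show that, with probability tending to one as $s\to\infty$,

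$$|\langle G,R\rangle|\le Cs\sqrt k\,\|R\|\qquad\text{for all }k\ge1\text{ and }R\in\mathcal V_k.\tag{4.8}$$

Two further events have probability tending to one. First, the singular values of $G$, viewed as an $s\times s^3$ matrix, lie in $[\frac12s^{3/2},2s^{3/2}]$ [Vershynin (2018), Theorem 4.6.1]. Second, $|G(x_0,\dots,x_3)|\le C\sqrt s$ for all unit vectors, by a union bound over four $\frac18$-nets of the sphere.

Fix $G$ in all three events. Let $\Gamma$ be the Gram matrix of its slices, and put $T=\Gamma^{-1/2}G$, with the matrix acting on the index $i_0$. Then (i) and (ii) hold. Linear maps in this index preserve $\mathcal V_k$, so (4.8) gives

$$|\langle T,R\rangle|\le C\sqrt{k/s}\,\|R\|,\qquad R\in\mathcal V_k.\tag{4.9}$$

Given $\Psi$, let $A_{lr}$ be the submatrix of $A_l$ with rows in block $0$ and columns in block $r$. As the $B_{lr}$ vary, (4.7) describes a linear subspace $\mathcal S\subset\mathcal V_k$. Let $T'$ be the orthogonal projection of $T$ onto $\mathcal S$. Then $\|T-T'\|^2\le\|T\|^2=s$, and (4.9) with $R=T'$ gives $\|T'\|^2\le Ck/s$.

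Finally, for each $x$ and $l$, the number $\langle A_l,Dv_R(x)\rangle$ is the inner product of $R$ with an element of $\mathcal S$. It vanishes for $R=T-T'$. Apply (4.1). ∎

**Proof of Theorem 2.1.** (a) Normalize so that $\sum_i\beta_{iZ}B_i=I$. Write $\theta_i(z)$ for the conditional $\alpha_i$th quantile. The hypotheses of the CDS theorem hold on a relatively compact convex neighborhood of the supports of the weights. Since $\nabla_u\theta_i=0$, their expansion (2.12) gives $\hat b$ the influence function

$$\psi=\sum_ic_i(Y,Z)\,B_i\mathcal Dw_i(Z,U),\qquad c_i=\frac{\alpha_i-1\{Y\le\theta_i(Z)\}}{p(\theta_i(Z)|Z)},$$

where $\mathcal D$ acts in $u$.

Differentiating $P\{Y\le\theta_i(z)|Z=z\}=\alpha_i$ gives $E(c_iS|Z)=\theta_i'(Z)$. Since $U$ is independent of $(Y,Z)$, (4.1) yields $E(S\psi U^T)=I$. In particular, $V=E\psi\psi^T$ is invertible.

In either case of the definition of rank, $\psi$ is a $k$-field in $U$ for fixed $(Y,Z)$. Hence, for any matrix $B$,

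$$\operatorname{tr}B=E\langle B\psi,SU\rangle\le E\Big[|S|\{m\rho_kE(|B\psi|^2\mid Y,Z)\}^{1/2}\Big]\le\{m\rho_kI_0\operatorname{tr}(BVB^T)\}^{1/2}.$$

Taking $B=V^{-1}$ proves $\mathrm{eff}(\hat b)\le\rho_k$.

Conversely, choose a field (2.1) whose ratio is positive and near $\rho_k$. Some $Ew_l$ is nonzero. By adding a small multiple of $I$ to that $A_l$, we may assume that $M=E\Psi U^T$ is invertible.

The conditional probability integral transform of $Y$ is uniform and independent of $Z$. The functions $\alpha-1\{v\le\alpha\}$ span a dense subspace of the mean zero functions in $L^2(0,1)$. Since $E(S|Z)=0$, we can therefore approximate $S$ in $L^2$ by finite sums

$$\tilde S=\sum_ia_i(Z)\big(\alpha_i-1\{Y\le\theta_i(Z)\}\big),\qquad a_i\in C_c^\infty(\mathcal Z).$$

At level $\alpha_i$, use the weights $a_i(z)p(\theta_i(z)|z)w_l(u)$ with the matrices $A_l$. The resulting estimator has rank at most $k$ and influence function $\tilde SM^{-1}\Psi/E(\tilde SS)$. The inequality $(\operatorname{tr}M)^2\le\operatorname{tr}(V^{-1})\operatorname{tr}(MVM^T)$ gives

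$$\mathrm{eff}(\hat b)\ge\frac{\{E(\tilde SS)\}^2}{I_0E\tilde S^2}\cdot\frac{(\operatorname{tr}M)^2}{mE|\Psi|^2}.$$

The right side can be made arbitrarily close to $\rho_k$.

(b) Standardize $X$, and let $q_\alpha$ be the $\alpha$th quantile of $\epsilon$. By the CDS expansion, $\hat\beta(\alpha,w_l)-\bar w_l\gamma$ has influence function

$$\frac{\alpha-1\{\epsilon\le q_\alpha\}}{f_\epsilon(q_\alpha)}\,\mathcal Dw_l(X).$$

The Koenker–Bassett covariance is $\alpha(1-\alpha)f_\epsilon(q_\alpha)^{-2}I$. Hence $V_0V^{-1}=(E\Psi\Psi^T)^{-1}$, where $\Psi$ ranges over the $k$-fields with $E\Psi X^T=I$. The two trace arguments of part (a) finish the proof. ∎

**Proof of Theorem 2.2(a).** Lemma 4.1 gives $\rho_m(f_m)=1$.

*Step 1: Taylor coefficients.* If $Eg=0$, then $|\mathcal Tg(\zeta)|\le C|\zeta|\,\|g\|$ near zero. Also, $\mathcal T$ fixes constants, and the average of $\mathcal Tg$ over a small circle about zero is $Eg$. So for some $r>0$, depending only on $f_1$, $\mathcal T$ is a contraction into $L^2$ of the uniform law on $|\zeta|=r$.

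Its tensor powers are contractions too. Writing $\Phi=\sum_\nu c_\nu\zeta^\nu$ in (4.4), we get $\sum_\nu|c_\nu|^2r^{2|\nu|}\le\|\Psi\|^2$. The homogeneous part $\Phi^{[q]}$ of degree $q$ therefore satisfies

$$E|\Phi^{[q]}(N)|^2=\sum_{|\nu|=q}\nu!\,|c_\nu|^2\le q!\,r^{-2q}\|\Psi\|^2.$$

Moreover $\Phi^{[q]}=\sum_lW_l^{[q-1]}A_l\zeta$. For $q\ge2$, the $k$ polynomials $W_l^{[q-1]}$ vanish at zero. Lemma 4.2 gives

$$\Big|\sum_j\partial_j^q\Phi_j(0)\Big|\le C_{q,f_1}(km)^{1/4}\|\Psi\|,\qquad q\ge2.\tag{4.10}$$

*Step 2: the upper bound.* Along a subsequence, choose $k$-fields with $\|\Psi\|^2=m$ such that $m^{-1}E\langle\Psi,U\rangle\to c_*$, where $c_*^2=\limsup\rho_k(f_m)$. Put

$$g_m(u)=\frac1m\sum_jE(\Psi_j|U_j=u).$$

Then $\|g_m\|\le1$ and $\mathcal Tg_m(\zeta)=m^{-1}\sum_j\Phi_j(\zeta\mathbf e_j)$. At zero this function vanishes, and its first derivative tends to $c_*$. By (4.10), each higher derivative at zero is $O\{(k/m)^{1/4}\}$.

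These derivatives are bounded linear functionals of $g_m$. A weak limit point $g$ thus satisfies $\|g\|\le1$ and $\mathcal Tg(\zeta)=c_*\zeta$ near zero. By analytic continuation,

$$E\{g(U_1)e^{\zeta U_1}\}=c_*\zeta L(\zeta)$$

on the imaginary axis. Hence $gf_1=-c_*f_1'$ as distributions on $R$. If $c_*\ne0$, then $f_1$ is absolutely continuous and $c_*^2J=\|g\|^2\le1$. In every case $c_*^2\le1/J$.

*Step 3: the lower bound.* Suppose $J<\infty$. There are smooth cutoffs $0\le\chi_n\le1$, compactly supported in $\{f_1>0\}$, with $\chi_n\to1$ there and $E(\chi_n')^2\to0$. At an infinite endpoint, use ordinary cutoffs. At a finite endpoint $x_0$ we have $f_1(x)\le J|x-x_0|/4$, so logarithmic cutoffs work.

For $w(u)=\prod_j\chi_n(u_j)$, we have $Ew\to1$ and $E|\mathcal Dw|^2\to mJ$ as $n\to\infty$. By (4.1), $\rho_1(f_m)\ge1/J$ for every $m$. ∎

**Proof of Theorem 2.2(b).** The lower bound is in Lemma 4.1. For the upper bound, let $\Psi$ be a $k$-field with transform (4.4).

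Draw $\zeta_1,\dots,\zeta_m$ independently from the mixture $\mu$ of Lemma 4.4. Let $K$ be the random set of coordinates drawn from $\mu_1$. Given $K$ and the coordinates outside $K$, we have $\zeta=\omega+i\eta$, where $\omega$ is fixed and $\eta\in R^K$ has independent standard Cauchy coordinates. By (4.4), Lemma 4.3 applies with $H_0=\operatorname{span}\{A_l\omega\}$. Taking derivatives and differences in $\eta$, and then averaging, we get

$$E\sum_{j\in K}|\partial_j\Phi_j|\le\Big\{3k\,E\sum_{j\in K}\big(|\partial_j\Phi|^2+\mathcal E_j\Phi\big)\Big\}^{1/2}.\tag{4.11}$$

Consider first the left side. By Lemma 4.4(i), integrating $\Phi_j$ over the coordinates other than $j$ gives $\mathcal Tg_j(\zeta_j)$, where $g_j=E(\Psi_j|U_j=\cdot)$. The same holds for the derivative in $\eta_j$, since the operators involved are bounded and act on different coordinates. Lemma 4.4(iv) and Jensen's inequality give

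$$\lambda|E\langle\Psi,U\rangle|\le C\,E\sum_{j\in K}|\partial_j\Phi_j|.\tag{4.12}$$

For the right side, use the Hoeffding decomposition $\Psi=\sum_F\Psi^F$ over subsets $F\subset\{1,\dots,m\}$. Fix $j$. Since $\mathcal T1=1$, terms with $j\notin F$ contribute nothing to derivatives or differences in $\eta_j$. The contributions of the other terms are orthogonal by Lemma 4.4(i), since two such sets differ in a coordinate other than $j$. Apply (iii) in coordinate $j$ and (ii) in the other coordinates of $F$. Summing over $j$ gives

$$E\sum_{j\in K}\big(|\partial_j\Phi|^2+\mathcal E_j\Phi\big)\le C\sum_F|F|\,2^{1-|F|}\|\Psi^F\|^2\le C\|\Psi\|^2.$$

With (4.11) and (4.12), this yields $\{E\langle\Psi,U\rangle\}^2\le Ck\|\Psi\|^2$. ∎

**Proof of Theorem 2.3.** Part (a) follows from Lemma 4.1 with $r=\lfloor k/m\rfloor$. In (b) and (c) we may assume that $m$ is large, by increasing $C$ and decreasing $c$. Let $T$ be the tensor of Lemma 4.5.

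*Part (b).* Put $s=\lfloor m/7\rfloor$ and $\delta=s^{-1/2}$. Form seven blocks of $s$ coordinates, indexed modulo $7$. Choose $i$ uniformly, and let $\xi_1,\xi_2,\xi_3$ be independent uniform sign vectors in $R^s$. Define $U^0$ by placing

$$\sqrt7\,T(\cdot,\xi_1,\xi_2,\xi_3),\qquad\delta\xi_1,\qquad\delta\xi_2,\qquad\delta\xi_3$$

in blocks $i$, $i+1$, $i+2$, $i+4$, respectively, and zero in the other three blocks. Let the remaining coordinates, at most six, be independent signs times $\sigma$, where $\sigma^2=1+3\delta^2/7$. By Lemma 4.5(i), $U^0$ has mean zero and covariance $\sigma^2I$.

Let $U=U^0+\varepsilon N$, where $N$ is an independent real standard normal vector. Its density $f$ is a finite mixture of spherical normal densities.

Let $\Psi$ be a $k$-field for $f$. For each $j$, apply Lemma 4.5(iii) to the blocks $(j,j+1,j+2,j+4)$. This gives a tensor $T_j'$ and a polynomial field $v^{(j)}=v_{T-T_j'}$ orthogonal to $\Psi$. Put $v=\sqrt7\,\delta^{-3}\sum_jv^{(j)}$.

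Two distinct translates of $\{1,2,4\}$ modulo $7$ have exactly one common element. So, when $i$ has been chosen and $j\ne i$, at least one input block of $v^{(j)}$ is zero, and $v^{(j)}(U^0)=0$. In block $i$, the difference $U^0-v(U^0)$ equals $\sqrt7\,T_i'(\cdot,\xi_1,\xi_2,\xi_3)$. Hence

$$E|U^0-v(U^0)|^2\le7\max_j\|T_j'\|^2+3+6\sigma^2\le Ck/s+12.$$

The coefficients of the cubic field $v$ are bounded in terms of $m$ alone. We can therefore fix $\varepsilon>0$, depending only on $m$, such that $E|U-v(U)|^2\le Ck/s+13$ for all $k$ and $\Psi$.

The covariance of $U$ is $(\sigma^2+\varepsilon^2)I\ge I$, and $E\langle\Psi,U\rangle=E\langle\Psi,U-v(U)\rangle$. Thus

$$\rho_k(f)\le\frac{Ck/s+13}{m}\le\frac{C'k}{m^2},\qquad k\ge m.$$

*Part (c).* Put $s=\lfloor m/4\rfloor$ and form four blocks. Let

$$f(x)\propto\exp\{-|x|^2/2+\varepsilon T(x^{(0)},x^{(1)},x^{(2)},x^{(3)})\}$$

on $\Omega=\{x:|x^{(r)}|<4\sqrt s,\ 0\le r\le3\}$. By Lemma 4.5(ii), we can choose an absolute constant $\varepsilon>0$ such that, on $\Omega$, the Hessian of $\varepsilon T$ has norm at most $\frac12$ and its gradient in each block has length at most $\sqrt s$. This gives the stated bounds on $\nabla^2\varphi$.

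*Step 1: upper bounds on moments.* The Brascamp–Lieb (1976) inequality gives $\operatorname{Var}g(U)\le2E|\nabla g(U)|^2$. In particular, $\Sigma=\operatorname{Cov}(U)\le2I$.

The density is invariant under a simultaneous sign change of any two blocks. So $EU=0$, and every form that is multilinear in one, two or three distinct blocks has mean zero. Applying the variance inequality three times gives

$$E|v_R(U)|^2\le2^3\,3!\,\|R\|^2=48\|R\|^2.\tag{4.13}$$

*Step 2: a lower bound on correlation.* Consider the law $N(y,I_s)$, with $|y|\le\sqrt s$, conditioned on the ball of radius $4\sqrt s$ about zero. This ball contains the ball of radius $3\sqrt s$ about $y$. By the symmetry of the smaller ball, the variance in any unit direction is at least

$$s^{-1}E\big(|N|^2\,1\{|N|<3\sqrt s\}\big)\ge1-\frac{E|N|^4}{9s^2}\ge\frac23,$$

where $N$ is standard normal in $R^s$.

Each block of $U$, given the other coordinates, has a law of this kind. Put $t=T(\cdot,U^{(1)},U^{(2)},U^{(3)})$. Applying the conditional variance bound successively in blocks $1$, $2$ and $3$ gives $E|t|^2\ge(2/3)^3s$.

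Given the other coordinates, $U^{(0)}$ has the above law with $y=\varepsilon t$. Let $y=\tau t$, with $\tau$ increasing from $0$ to $\varepsilon$. The mean of $\langle U^{(0)},t\rangle$ starts at zero, and its derivative in $\tau$ is its variance, which is at least $\frac23|t|^2$. Therefore

$$E\langle U,v_T(U)\rangle\ge(2/3)^4\varepsilon s.\tag{4.14}$$

*Step 3.* Given a $k$-field $\Psi$, apply Lemma 4.5(iii) to the $k$-field $\Sigma^{1/2}\Psi$, and put $v=v_{T-T'}$. By (4.13),

$$|E\langle U,v_{T'}\rangle|\le(2s\cdot48\|T'\|^2)^{1/2}\le C\sqrt k.$$

If $k\le cm^2$ with $c$ small enough, (4.14) then gives $E\langle U,v\rangle\ge c_1s$ for an absolute constant $c_1>0$.

Now $\Psi$ is orthogonal to $\Sigma^{1/2}v$, and $E|\Sigma^{1/2}v|^2\le96s$. Bessel's inequality for the standardized vector $\Sigma^{-1/2}U$ gives

$$\frac{\{E\langle\Psi,\Sigma^{-1/2}U\rangle\}^2}{E|\Psi|^2}\le m-\frac{\{E\langle U,v\rangle\}^2}{E|\Sigma^{1/2}v|^2}\le m-\frac{c_1^2s}{96}.$$

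Divide by $m$, and decrease $c$ if necessary. ∎
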